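# The Limits of Context Tree Switching on Renewal Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much Context Tree Switching (CTS) can gain over Context Tree Weighting (CTW) on binary renewal sources. On this class the minimax redundancy has order $\sqrt n$, while that of CTW has order $\sqrt n\log n$. We prove that no choice of switching rates in $[0,1/2]$, even one that depends on the context and the data, brings the maximal expected redundancy of CTS below order $\sqrt{n\log n}$. We also prove that the original algorithm attains this order, provided its context depth is at least $\sqrt{n\log n}$. Two further constructions show that the original algorithm does not improve on the order of CTW for pointwise redundancy on renewal sources, or for Markov renewal sources.

## 1 Introduction

Context Tree Switching (Veness et al., 2011) replaces the Bayesian mixture at each node of Context Tree Weighting (Willems et al., 1995) by a switching mixture. The aim is to predict with a small tree until there is enough data for a large one. CTS compresses slightly better than CTW in experiments, yet its published redundancy bound is weaker. This leaves open how much switching can gain, and whether better switching rates could gain more.

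This paper answers both questions, up to constant factors, for the class of renewal sources. Given sufficient depth, CTS has maximal expected redundancy $\Theta(\sqrt{n\log n})$. This is the geometric mean of the minimax order and the order of CTW. No switching rates in $[0,1/2]$ do better. For the original rates, we also show that the gain disappears on individual sequences, and when successive run lengths form a Markov chain.

## 2 Background

Logarithms are natural, and $\log^+z:=\max(\log z,0)$. Throughout, $n$ is sufficiently large, implied constants are absolute, and
$$\Lambda:=\sqrt{n\log n}.$$
The data $x_{1:n}$ is binary. We set $x_t=1$ for $t\le0$ to supply the initial context.

A string $c$ is *visited* at time $t\ge1$ if it is a suffix of $\cdots x_{t-2}x_{t-1}$, in which case it *sees* $x_t$. Its children are $0c$ and $1c$. The contexts visited at one time form a path from the empty string $\epsilon$.

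### 2.1 Renewal Sources

A *run* of length $T\ge1$ is the string $0^{T-1}1$. Consider a source that emits runs of lengths $T_0,T_1,\dots$

**Definition 1.** The source is a *renewal source* if $T_1,T_2,\dots$ are i.i.d. and independent of $T_0$. It is a *Markov renewal source* if $T_1,T_2,\dots$ is a homogeneous Markov chain. These classes are denoted by $\mathcal R$ and $\mathcal{MR}$.

Our upper bounds do not need stationarity. Our lower bounds use stationary ergodic sources with bounded run lengths, which are prediction suffix tree sources.

The *age* at time $t$ is the number of zeros since the last one. At age $a$, the path begins $\epsilon,0,\dots,0^a,10^a$.

### 2.2 Redundancy

For a coding distribution with code length $\mathcal L$, the maximal *expected* and *pointwise* redundancies over a class $\mathcal M$ are
$$\bar R_n(\mathcal M):=\sup_{\mu\in\mathcal M}\mathbb E_\mu\big[\mathcal L(x_{1:n})+\log\mu(x_{1:n})\big],$$
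$$R^*_n(\mathcal M):=\sup_{\mu\in\mathcal M}\max_{x_{1:n}}\big[\mathcal L(x_{1:n})+\log\mu(x_{1:n})\big].$$

Csiszár and Shields (1996) showed that the minimax redundancy has order $\sqrt n$ on $\mathcal R$ and $n^{2/3}$ on $\mathcal{MR}$. Their codes are designed for these classes. Chen and Ma (2026) compute the conditional probabilities of the renewal code in polynomial time.

The closest work to ours is that of Garivier (2006). He showed that CTW has pointwise redundancy of order $\sqrt n\log n$ on $\mathcal R$ and $n^{2/3}\log n$ on $\mathcal{MR}$. Inserting his trees into Theorem 3 of Veness et al. (2011) gives the same upper bounds for CTS. We know of no better earlier upper bounds for CTS on these classes, and of no lower bounds beyond the minimax ones.

### 2.3 Context Tree Switching

A context $c$ that has seen $a$ zeros and $b$ ones makes the Krichevsky–Trofimov (KT) prediction
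$$q_c(1):=\frac{b+1/2}{a+b+1},\qquad q_c(0):=1-q_c(1).$$
Fix a depth $D$. At depth $D$ we set $p_c:=q_c$. Every shallower context holds a weight $\sigma_c$, initially $1/2$, and predicts
$$p_c:=(1-\sigma_c)\,q_c+\sigma_c\,p_{c'}, \tag{1}$$
where $c'$ is its visited child. After seeing $x_t$, it performs a *likelihood step* followed by a *share step*:
$$\sigma_c\leftarrow g_c\,\sigma_c\quad\text{with }g_c:=\frac{p_{c'}(x_t)}{p_c(x_t)},\qquad\quad \sigma_c\leftarrow\alpha+(1-2\alpha)\sigma_c .$$
The code length is $\mathcal L:=-\sum_t\log p_\epsilon(x_t)$. This is the algorithm of Veness et al., with $\sigma_c=s_c/(k_c+s_c)$ in their notation. Each node runs Fixed-Share (Herbster and Warmuth, 1998) on two experts.

**Switching rules.** We allow great freedom in choosing the rate $\alpha$.

**Definition 2.** A *rule* assigns a rate $\alpha\in[0,1/2]$ to every visit. The rate used by $c$ at time $t$ may depend on $n$, $c$ and $x_{1:t}$. A rule is *harmonic* if, at the $l$-th visit to a context, occurring at time $t$,
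$$\frac1{t+1}\le\alpha\le\frac1{l+1}.$$

The rule $\alpha=0$ gives CTW. The lower harmonic endpoint is the rule adopted by Veness et al. The upper endpoint is the per-context rule that they tried and set aside. Rates above $1/2$ reverse the order of the two weights, and we do not treat them.

**Basic properties.** Let $n_c$ be the total number of visits to $c$. If $c$ sees $a$ zeros and $b$ ones in total, put $H_c:=-\log\max_\theta\theta^b(1-\theta)^a$. Then
$$H_c\le b\log(en),\qquad -\sum_t\log q_c(x_t)\le H_c+\tfrac12\log(n_c+1)+\log2, \tag{2}$$
where the sum is over visits to $c$. The second inequality is the KT bound of Willems et al. (1995).

By (1), $p_c$ is a convex combination of KT predictions made at or below $c$. So if $c$ has had $l$ earlier visits, then for either symbol $y$,
$$p_c(y),\,q_c(y)\le\beta_l:=\frac{l+1/2}{l+1},\qquad\text{and}\qquad\prod_{l=0}^{k-1}\beta_l\le\frac1{\sqrt{k+1}}. \tag{3}$$
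The product bound follows from $\beta_l^2\le(l+1)/(l+2)$.

A *chain* is a sequence of contexts, each a child of the one before. Suppose a chain $I$ lies on the current path, and every context from the root to the end of $I$ has $q_c(1)\le\delta$. Expanding (1) gives
$$p_\epsilon(1)\le\delta+\prod_{c\in I}\sigma_c. \tag{4}$$
If $I$ reaches depth $D$ or beyond, (4) holds without its last term. In our lower bounds we may therefore assume that every chain has depth less than $D$.

## 3 The Limits of Switching

To see where $\sqrt{n\log n}$ comes from, suppose every run has length $L$, with $L$ near $\sqrt n$. A shallow tree pays about $\log L$ for each of the $n/L$ ones. Predicting the ones requires a tree of depth about $L$. CTW pays order $\log n$ for each leaf of that tree, and the two costs balance at $\sqrt n\log n$. If each node cost only a constant, they would balance at $\sqrt{n\log n}$.

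We show that no rule avoids the constant cost, and then that harmonic rules achieve this balance in expectation on every renewal source.

### 3.1 A Lower Bound for All Rules

Call $\log^+g_c$ the *gain* of $c$ at a visit. The following lemma limits how quickly weight can move down a chain.

**Lemma 1.** *Under any rule, the following hold for contexts of depth less than $D$.*

*(a) If $c$ has accumulated total gain $G$, then $\sigma_c\le e^G/2$.*

*(b) If $c$ has seen only zeros, another zero gives it no gain.*

*(c) If the contexts of a chain $I$ on the current path have all seen the same number of ones, their gains at time $t$ sum to at most $-\log\min_{c\in I}q_c(x_t)$.*

*Proof.* See Appendix A.

The bound in (c) does not grow with the length of the chain. One symbol supplies at most $\log(2n)$ of gain to the whole chain, whereas a chain of length $L$ needs gain of order $L$ before it passes on appreciable weight.

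**Theorem 1.** *For every rule and every depth $D$, CTS satisfies*
$$\bar R_n(\mathcal R)\ge\tfrac1{40}\sqrt{n\log n}.$$
*For each $n$, a single stationary periodic source witnesses this bound for all rules and depths.*

*Proof.* See Appendix A.

### 3.2 A Matching Upper Bound

Let $\mathcal L_c[u]$ be the sum of $-\log p_c(x_t)$ over the visits to $c$ at times $u\le t\le n$. Write $\mathcal L_c:=\mathcal L_c[1]$, so that $\mathcal L=\mathcal L_\epsilon$. The excess of a node over its children is
$$\Delta_c[u]:=\mathcal L_c[u]-\mathcal L_{0c}[u]-\mathcal L_{1c}[u].$$
This equals the sum of $\log g_c$ over the same visits.

The usual analysis charges order $\log n$ to both the leaves and the internal nodes of a long chain. The next two lemmas reduce these charges for a node that is used only after some training.

**Lemma 2.** *Under a harmonic rule, if $c$ has depth less than $D$ and at least $k\ge0$ visits before time $u$, then*
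$$\mathcal L_c[u]\le H_c+\frac32\log\frac{n_c+1}{k+1}+\log4 .$$

**Lemma 3.** *Under a harmonic rule, if $c$ has depth less than $D$, then $\Delta_c[1]\le\log(2n+2)$. Moreover, if $W$ is a set of $v\ge1$ visit times of $c$, each preceded by at least $v$ visits to $c$, then*
$$\frac1v\sum_{u\in W}\Delta_c[u]\le3\log\frac nv .$$

*Proofs.* See Appendix B.

**Theorem 2.** *For every harmonic rule and every $D\ge\sqrt{n\log n}$, CTS satisfies*
$$\bar R_n(\mathcal R)=\Theta\big(\sqrt{n\log n}\big).$$

*Proof.* The lower bound is Theorem 1. See Appendix B for the upper bound.

The original switching rate is therefore optimal on $\mathcal R$ among all rules, up to a constant factor.

**Discussion.** The gain is an instance of the catch-up phenomenon of van Erven et al. (2007). The difficulty here is that up to order $\Lambda$ nodes must switch, so we cannot afford to describe each switching time exactly. Lemma 3 avoids this by retaining many switching times in the mixture.

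The regret of Fixed-Share from one starting time is its adaptive regret (Adamskiy et al., 2016). An average over starting times is a discounted regret, as studied by Cesa-Bianchi et al. (2012). Their bound keeps a term $\log(1/\alpha)$, which here has order $\log n$.

**Comparison with CTW.** For completeness, we check that Garivier's order $\sqrt n\log n$ is incurred by CTW in expectation. Let the data have period $L=\lfloor\sqrt n\rfloor$, with a single one per period and a uniform phase. Put $k=\lfloor n/L\rfloor-1$.

CTW is a convex combination of products of KT probabilities, one product for each tree. Each tree has a leaf $0^i$. If $i\le L/2$, this leaf sees between $k$ and $k+2$ ones among at least $kL/2$ symbols, so it costs at least $k\log(L/4)$. If $i>L/2$, then by the argument for (3), the leaves at or below each $10^j$ with $j\le L/2$ cost at least $\frac12\log(k+1)$. Every tree thus costs $\Omega(\sqrt n\log n)$, while the entropy of the data is at most $\log L$.

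### 3.3 Where the Gain Disappears

The proof of Theorem 2 uses the fact that the runs arrive in a uniformly random order. Without that property the gain can vanish. To show this we need to force weights down. Call $\log^+(1/g_c)$ the *drop* of $c$ at a visit.

**Lemma 4.** *Let $0<\theta\le1$. Suppose that, under any rule, a context $c$ has total gain $G$ and total drop $V$ during a time interval in which its rates sum to at most $\theta/2$. Then at the end of the interval,*
$$\log\frac1{\sigma_c}\ge\frac12\min\Big\{V,\log\frac1\theta\Big\}-G .$$

**Theorem 3.** *For every harmonic rule and every $D\ge\sqrt{n\log n}$, CTS satisfies*
$$R^*_n(\mathcal R)=\Theta(\sqrt n\log n),\qquad\bar R_n(\mathcal{MR})=\Theta(n^{2/3}\log n),\qquad R^*_n(\mathcal{MR})=\Theta(n^{2/3}\log n).$$
*The lower bounds hold for every $D$.*

*Proofs.* See Appendix C.

In particular, Theorem 2 cannot be strengthened to hold for every sequence, as the bound of Veness et al. does. Table 1 collects the orders.

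| Class and criterion | Minimax | CTW | CTS, harmonic rule |
|---|---|---|---|
| Renewal, expected | $\sqrt n$ | $\sqrt n\log n$ | $\sqrt{n\log n}$ |
| Renewal, pointwise | $\sqrt n$ | $\sqrt n\log n$ | $\sqrt n\log n$ |
| Markov renewal, pointwise | $n^{2/3}$ | $n^{2/3}\log n$ | $n^{2/3}\log n$ (also in expectation) |

*Table 1: Orders of maximal redundancy at sufficient depth. The last column is new.*

## 4 Conclusion

On renewal sources, CTS of sufficient depth improves the maximal expected redundancy of CTW by a factor of order $\sqrt{\log n}$. A second factor of the same order separates it from the minimax redundancy, and no tuning of rates in $[0,1/2]$ removes it. The obstacle is that sharing moves a weight only as far as $1/2$. Any further increase must come from likelihood steps, whose total effect on a chain is limited by Lemma 1.

We have not determined the leading constants, nor whether a non-harmonic rule improves on $n^{2/3}\log n$ for Markov renewal sources. It would also be interesting to know whether sharing towards a depth-dependent weight, in place of $1/2$, can reach the minimax order.

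## Appendix A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** (a) A share step moves $\sigma_c$ towards $1/2$ without crossing it, so it cannot increase $\max(\sigma_c,1/2)$. A likelihood step multiplies this quantity by at most $\max(g_c,1)$.

(b) After $l$ zeros we have $q_c(0)=\beta_l\ge p_{c'}(0)$ by (3). Hence $p_c(0)\ge p_{c'}(0)$.

(c) Let the chain be $c_1,\dots,c_h$, and let $p_i,q_i$ be the probabilities that $c_i$ assigns to $x_t$. Let $p_{h+1}$ be the probability assigned by the visited child of $c_h$, and set $q_{h+1}:=1$. Since $p_i$ lies between $q_i$ and $p_{i+1}$,
$$\log^+\frac{p_{i+1}}{p_i}+\log^+\frac{p_i}{q_i}=\log^+\frac{p_{i+1}}{q_i}\le\log^+\frac{p_{i+1}}{q_{i+1}}+\log^+\frac{q_{i+1}}{q_i}.$$
Summing over $i\le h$ and using $p_{h+1}\le q_{h+1}$ gives
$$\sum_{i=1}^h\log^+g_{c_i}\le\sum_{i=1}^h\log^+\frac{q_{i+1}}{q_i}.$$
Along the chain, the number of ones is constant and the number of visits is nonincreasing. So $q_1,\dots,q_h$ is monotone, and the right side equals $-\log\min_{i\le h}q_i$. ∎

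**Proof of Theorem 1.** Let $L:=4\lceil\Lambda\rceil$. Take $T_0$ uniform on $\{1,\dots,L\}$ and $T_i=L$ for $i\ge1$. With probability $1/4$ we have $T_0>3L/4$, and we work on this event.

Consider the chain $I=\{0^i:i<L/2\}$. Every one in the data is seen by all of $I$. After $b\ge1$ ones, each context in $I$ has had at least $bL/4$ visits, so $q_c(1)\le6/L$.

By Lemma 1(b), the zeros before the first one give no gain. By Lemma 1(c), applied to the visited part of $I$, each later zero gives total gain at most $12/L$. Each one gives at most $\log(2n)$, since KT probabilities are at least $1/(2n)$. The total gain of $I$ up to time $n$ is therefore at most
$$\frac{12n}L+\Big(\frac nL+1\Big)\log(2n)=\Big(\frac1{16}+o(1)\Big)L .$$
By Lemma 1(a), at all times
$$\prod_{c\in I}\sigma_c\le2^{-L/2}e^{L/8}\le\frac1L .$$
Inequality (4) now shows that each one after the first receives probability at most $7/L$. Hence
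$$\mathcal L\ge\Big(\frac nL-2\Big)\log\frac L7=\Big(\frac18+o(1)\Big)\Lambda .$$
Off this event $\mathcal L\ge0$, and the entropy of $x_{1:n}$ is at most $\log L$. The expected redundancy is thus at least $(1/32-o(1))\Lambda$. ∎

## Appendix B. Proofs of Lemmas 2 and 3 and Theorem 2

We use two facts about the updates. A likelihood step multiplies $1-\sigma_c$ by $q_c(x_t)/p_c(x_t)$. A share step multiplies each of $\sigma_c$ and $1-\sigma_c$ by at least $1-\alpha$.

**Proof of Lemma 2.** The bound decreases in $k$, so we may assume there are exactly $k$ visits before $u$. Write $\kappa:=1-\sigma_c$.

At a visit preceded by $l$ others, (3) gives $q_c/p_c\ge q_c/\beta_l$ and $q_c/\beta_l\le1$. The likelihood step therefore multiplies $\min(\kappa,1/2)$ by at least $q_c(x_t)/\beta_l$. Share steps do not decrease this minimum. So at time $u$,
$$\kappa\ge\tfrac12\sqrt{k+1}\,\prod_{t<u}q_c(x_t),$$
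with the product taken over visits to $c$.

The remaining share steps contribute a factor of at least $\prod_{l=k+1}^{n_c}\frac l{l+1}=\frac{k+1}{n_c+1}$. As the final value of $\kappa$ is at most one,
$$1\ge\tfrac12\sqrt{k+1}\cdot\frac{k+1}{n_c+1}\cdot e^{\mathcal L_c[u]}\prod_{t\le n}q_c(x_t).$$
Taking logarithms and applying (2) completes the proof. The same argument applies to any prefix of the data. ∎

**Proof of Lemma 3.** The final value of $\sigma_c$ is at most one and at least $e^{\Delta_c[1]}/(2n_c+2)$. This gives the first claim.

For the second, put $N:=n_c$. Let $g_l$ and $\alpha_l$ be the likelihood factor and rate at the $l$-th visit, and let $s_l$ be the weight just after that likelihood step. Then
$$s_l=g_l\big(\alpha_{l-1}+(1-2\alpha_{l-1})s_{l-1}\big).$$
Unrolling this recursion and discarding a nonnegative term gives
$$1\ge s_N\ge\sum_{i=2}^N\alpha_{i-1}\prod_{l=i}^{N-1}(1-2\alpha_l)\prod_{l=i}^Ng_l .$$
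Suppose the $i$-th visit occurs at a time $u\in W$. Then $i>v$, $\alpha_{i-1}\ge1/n$, and $\prod_{l=i}^Ng_l=e^{\Delta_c[u]}$. Also
$$\prod_{l=i}^{N-1}(1-2\alpha_l)\ge\prod_{l=i}^{N-1}\frac{l-1}{l+1}=\frac{i(i-1)}{N(N-1)}\ge\Big(\frac vn\Big)^2 .$$
Hence $\frac1v\sum_{u\in W}e^{\Delta_c[u]}\le(n/v)^3$, and Jensen's inequality gives the claim. ∎

We also need a routine comparison between empirical entropies and the source probability.

**Lemma 5.** *For every $x_{1:n}$,*
$$\sum_{j\ge0}H_{10^j}\le-\log\mu(x_{1:n})+O(\log n)\quad\text{if }\mu\in\mathcal R,$$
$$\sum_{i,j\ge0}H_{10^i10^j}\le-\log\mu(x_{1:n})+O(\log n)\quad\text{if }\mu\in\mathcal{MR}.$$

*Proof.* Let $P$ be the law of a run length, or its transition kernel in the Markov case. Let $P'$ mix $P$, with weight $1-1/n$, and the uniform law on $\{1,\dots,n+1\}$. In each listed context, take as Bernoulli parameter the $P'$-probability that the run ends now, given that it has lasted this long.

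The resulting likelihood is a product of one $P'$-probability per complete run, and one tail probability for the trailing zeros. The factors for $T_0$, $T_1$ and the trailing zeros, when present, are each at least $1/(n(n+1))$. The others multiply to at least $(1-1/n)^n\mu(x_{1:n})$. Maximizing over the parameters can only increase the likelihood. ∎

**Proof of the upper bound in Theorem 2.** Let $T_1,\dots,T_M$ be the lengths of the complete runs in $x_{1:n}$ after the first, where possibly $M=0$. Condition on $T_0$ and on the multiset of these lengths. Their order is then uniformly random, and each $H_{10^i}$ is fixed.

Let $m_j$ count those of the $M$ runs that are longer than $j$, so that $m_j\le n/(j+1)$. Define
$$K:=\lceil n/\Lambda\rceil,\qquad J:=\min\{j\ge0:m_j<2K\}.$$
Call one of these runs *long* if its length is at least $J$. If $J\ge1$, there are $m_{J-1}\ge2K$ long runs. Thus $J\le n/(2K)\le\Lambda/2<D$.

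*Step 1: dividing the depths into blocks.* Start at $j=K$. While
$$w:=\min\{j,\lfloor(J-j)/2\rfloor\}$$
is at least $K$, form the block $\{j,\dots,j+w-1\}$ and increase $j$ by $w$. At most $3K$ of the indices $0,\dots,J-1$ lie outside the blocks. Each block satisfies
$$K\le w\le j,\qquad j+2w\le J .$$
The widths first double and then, up to rounding, halve. Each range $[y,2y)$ therefore contains $O(1)$ widths, and so
$$\sum_{\text{blocks}}w\log\frac{e\Lambda}w=O(\Lambda). \tag{5}$$

*Step 2: the cost of a block after training.* Fix a block and put $k:=\lceil K(w/\Lambda)^2\rceil$. Since $K(w/\Lambda)^2\ge K^3/\Lambda^2\ge1$ and $K\ge n/\Lambda$, we have
$$k\le K,\qquad k\le2K\Big(\frac w\Lambda\Big)^2,\qquad\frac n{kw}\le\Big(\frac\Lambda w\Big)^3. \tag{6}$$

Number the long runs in order of appearance. Let $W$ consist of the $kw$ times at ages $J-w,\dots,J-1$ in long runs $k+1,\dots,2k$.

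Take $i$ in the block and $u\in W$. Since $i<J-w$, time $u$ is a visit to $0^i$. The first $k$ long runs have already supplied at least $kw$ visits to $0^i$ and $k$ visits to $10^i$. Also $n_{10^i}\le n/(i+1)\le n/w$. Lemmas 2 and 3, together with (6), give
$$\frac1{|W|}\sum_{u\in W}\big(\Delta_{0^i}[u]+\mathcal L_{10^i}[u]\big)\le H_{10^i}+O\Big(\log\frac{e\Lambda}w\Big).$$
The summand on the left is $\mathcal L_{0^i}[u]-\mathcal L_{0^{i+1}}[u]$, so the sum over the block telescopes. Since $\mathcal L_{0^{j+w}}[u]\le\mathcal L_{0^{j+w}}$, we obtain
$$\frac1{|W|}\sum_{u\in W}\mathcal L_{0^j}[u]\le\mathcal L_{0^{j+w}}+\sum_{i=j}^{j+w-1}H_{10^i}+O\Big(w\log\frac{e\Lambda}w\Big). \tag{7}$$

*Step 3: the cost of training.* Let $Z$ be the position of the $2k$-th long run among the $m_j$ runs longer than $j$. Before any $u\in W$, the context $0^j$ sees at most $Z+1$ ones. Apply Lemma 2 to $x_{1:u-1}$, starting from time 1 with no earlier visits. With (2), this gives
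$$\mathcal L_{0^j}-\mathcal L_{0^j}[u]\le Z\log(en)+O(\log n).$$
The long runs occupy a uniformly random subset of the $m_j$ positions. By (6),
$$\mathbb EZ=2k\,\frac{m_j+1}{m_{J-1}+1}\le2k\,\frac{m_j}{m_{J-1}}\le\frac{kn}{Kw}\le\frac{2w}{\log n}.$$
Since $w\ge K\ge\log n$, the expected training cost is $O(w)$. Combining this with (7),
$$\mathbb E\big[\mathcal L_{0^j}-\mathcal L_{0^{j+w}}\big]\le\sum_{i=j}^{j+w-1}H_{10^i}+O\Big(w\log\frac{e\Lambda}w\Big). \tag{8}$$

*Step 4: summing.* For an index $i<J$ outside the blocks, Lemmas 2 and 3 at $u=1$ give
$$\mathcal L_{0^i}-\mathcal L_{0^{i+1}}\le H_{10^i}+O(\log n).$$
The context $0^J$ sees at most $2K$ ones, so $\mathcal L_{0^J}=O(K\log n)$ by Lemma 2 and (2). Add these bounds to (8) for all blocks. Using (5) and $K\log n=O(\Lambda)$, we get
$$\mathbb E\,\mathcal L\le\sum_{i<J}H_{10^i}+O(\Lambda).$$
Applying Lemma 5 and removing the conditioning completes the proof. ∎

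## Appendix C. Proofs of Lemma 4 and Theorem 3

**Proof of Lemma 4.** Let $y$ be the final value of $\log(1/\sigma_c)$, and follow the weight through every likelihood and share step of the interval. If it is always at least $1/2$, no share step raises it. Then $y\ge V-G$, which suffices.

Otherwise the weight is below $1/2$ at some point, and the argument of Lemma 1(a) gives
$$y\ge\log2-G.$$
For a second bound, consider $z:=-\log\max(\sigma_c,\theta)\ge0$. A share step adds at most $\alpha$ to $\sigma_c$, and so lowers $z$ by at most $\alpha/\theta$. All steps together therefore lower $z$ by at most $G+1/2$. Either $z$ equals $\log(1/\theta)$ at some point, or every drop is added to it in full. Thus
$$y\ge\min\{V,\log(1/\theta)\}-G-\tfrac12 .$$
Averaging the two bounds proves the lemma, since $\log2>1/2$. ∎

Because $\bar R_n\le R_n^*$, Theorem 3 follows from the three parts below.

### C.1 The Upper Bounds

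Let $\mathcal S$ be the set of leaves of a complete context tree of depth less than $D$. Lemmas 2 and 3 at $u=1$ give
$$\mathcal L\le\sum_{s\in\mathcal S}H_s+O(|\mathcal S|\log n).$$
We choose the trees following Garivier (2006).

For $\mathcal R$, take $J=\lceil\sqrt n\rceil$ and $\mathcal S=\{10^j:j<J\}\cup\{0^J\}$. The leaf $0^J$ sees at most $n/J$ ones. By (2) and Lemma 5, the pointwise redundancy is $O((J+n/J)\log n)=O(\sqrt n\log n)$.

For $\mathcal{MR}$, take $J=\lceil n^{1/3}\rceil$ and
$$\mathcal S=\{10^i10^j:i,j<J\}\cup\{0^J10^j:j<J\}\cup\{0^J\}.$$
A one seen by a leaf of the last two kinds ends either a run longer than $J$ or the run following it. There are at most $2n/J$ such ones. The pointwise redundancy is thus $O((J^2+n/J)\log n)=O(n^{2/3}\log n)$.

### C.2 The Pointwise Lower Bound for Renewal Sources

The construction first makes the relevant switching rates small, and then presents the runs in sorted order. Put
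$$N:=\lfloor n^{2/5}\rfloor,\quad B:=\lfloor n^{1/10}\rfloor,\quad k:=\lfloor N/1000\rfloor,\quad k_0:=\lfloor n^{1/5}\rfloor .$$
The sequence begins with a run of length $\lfloor n/2\rfloor$. For $b=1,\dots,B$, *phase* $b$ then consists of $k$ runs of length $bN$. The phases occupy at most $kNB^2\le n/1000$ symbols, and zeros fill the remainder.

After the first run, every $0^i$ with $i<BN$ has had at least $n/3$ visits. It sees at most $kB+1$ ones in total. From then on it therefore has $q(1)\le n^{-1/2}$ and rates at most $3/n$.

*Gains.* Fix $b$ and consider the chain
$$I=\{0^i:(b-1)N\le i\le bN-2\}.$$
Earlier phases do not visit $I$. Up to the end of phase $b$, all its contexts see the same ones. By Lemma 1(b) and (c), its total gain from time 1 to the end of the $r$-th run of this phase is at most
$$(r+1)\log(2n)+2rNn^{-1/2}\le2(r+1)\log n. \tag{9}$$
For $r=k_0$ this is $o(N)$. At least $N/2$ contexts of $I$ then have gain at most $\log(3/2)$. By Lemma 1(a), they satisfy $\sigma_c\le3/4$ throughout the first $k_0$ runs.

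*Drops.* Let $c=0^i$ be one of these contexts. At age $i$ in run $r\le k_0$, the symbol is zero and the visited child $10^i$ has had $r$ earlier visits. By (1) and (3),
$$\frac1{g_c}=1+(1-\sigma_c)\frac{q_c(0)-p_{c'}(0)}{p_{c'}(0)}\ge1+\frac14\Big(\frac1{2(r+1)}-n^{-1/2}\Big)\ge1+\frac1{10(r+1)}.$$
The total drop of $c$ is therefore at least
$$\sum_{r=1}^{k_0}\frac1{11(r+1)}\ge\frac{\log n}{60}.$$

During the phase, $c$ has at most $kN$ visits, so its rates sum to at most $3kN/n\le n^{-1/5}$. Apply Lemma 4 from the start of the phase with $\theta=n^{-1/60}$, and use (9). At every time in the phase after run $k_0$,
$$\sum_{c\in I}\log\frac1{\sigma_c}\ge\frac N2\cdot\frac{\log n}{120}-2(k+1)\log n\ge\log n .$$

*Redundancy.* By (4), each of the last $k-k_0$ ones in each phase receives probability at most $2n^{-1/2}$. Hence $\mathcal L\ge(\frac12-o(1))kB\log n$.

Let $\mu$ be the stationary renewal source whose run length $T$ is uniform on $\{N,2N,\dots,BN,n\}$. Its first run has length $d\le n$ with probability $\Pr(T\ge d)/\mathbb ET\ge1/((B+1)n)$. The trailing zeros have probability at least $1/(B+1)$. So
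$$-\log\mu(x_{1:n})\le(kB+2)\log(B+1)+\log n=\big(\tfrac1{10}+o(1)\big)kB\log n .$$
Since $kB\sim\sqrt n/1000$, we conclude that $R_n^*(\mathcal R)=\Omega(\sqrt n\log n)$.

### C.3 The Expected Lower Bound for Markov Renewal Sources

Here the source repeats a predictable pattern, but interrupts it with bursts in previously unvisited contexts. Each interruption removes the weight that CTS needs to predict the pattern.

*The source.* Let $L:=8\lfloor n^{1/3}/8\rfloor$, and split $\{L,\dots,2L-1\}$ into eight equal groups. A *cycle* consists of a sweep followed by eight bursts, one for each group in turn.

- The *sweep* has run lengths $2L,2L+1,\dots,3L-1$.
- A *burst* draws a label $s$ uniformly from its group and repeats the pair of lengths $(s,s+2L)$. It stops with probability $1/L$ after each pair.

The current length determines the law of the next, so this is an irreducible Markov chain on $\{L,\dots,4L-1\}$. Let $\mu$ be the associated stationary binary source.

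The string $x_{1:n}$ meets $O(L)$ cycles. It is determined by its starting state and position, and by the label and observed duration of each burst. It therefore takes $n^{O(L)}$ values, and its entropy is $O(L\log n)$. It remains to show that $\mathbb E\,\mathcal L=\Omega(L^2\log L)$.

*Good cycles.* Give the number 0 to the cycle in progress at time 1. A sweep lasts at most $3L^2$ symbols, and a burst has mean duration at most $6L^2$. Every cycle, including the remainder of cycle 0, thus has mean duration at most $51L^2$.

Let $k:=\lfloor L/1000\rfloor$. Call an integer $r\in[k/2,k]$ *good* if:

1. cycles $0,\dots,r-1$ end by time $n/2$;
2. the labels of cycle $r$ differ from $T_0$ and from the labels of cycles $0,\dots,r-1$;
3. each burst of cycle $r$ has between $L$ and $2L$ pairs.

By Markov's inequality, the first condition has probability at least $1/2$. Given the earlier cycles, the second has probability at least $(1-8(k+1)/L)^8$. The third is independent of the first two, and its probability tends to $(e^{-1}-e^{-2})^8$. So each $r$ is good with probability bounded away from zero. If $r$ is good, sweep $r+1$ ends by time $n/2+O(L^2)\le n$.

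*A chain for each target.* Fix a good $r$ and an integer $j$ with $2L\le j<5L/2$ and $j+1\notin\{T_0,T_1\}$. The *target* is the one that ends the run of length $j+1$ in sweep $r+1$. Consider the chain
$$c_i:=0^i10^j,\qquad0\le i\le2L-2 .$$
The context $c_i$ is visited at age $j$ when the preceding run is longer than $i$. Every one seen by the chain ends a sweep run of length $j+1$ whose predecessor has length $j\ge2L$. The excluded values of $j$ remove the possible exceptions at the start of the data. All the $c_i$ thus see the same ones, and at most $r+1$ of them precede the target.

Let the *window* consist of the times strictly between the corresponding one in sweep $r$ and the target. During the window the chain has $O(L)$ visits, all with symbol zero. Before it, each $c_i$ has had at least $(r-1)L/2=\Omega(L^2)$ visits, from the longer half of each earlier sweep.

It follows that $q_{c_i}(1)=O(1/L)$ throughout the window and at the target, and that the rates of each $c_i$ sum to $O(1/L)$ over the window. By Lemma 1(c), the total gain of the chain in the window is $O(1)$.

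*The total drop.* At the start of the window, the last share step ensures that $1-\sigma_{c_0}\ge1/(n+1)$. Each visit multiplies this weight by at least $(1-\alpha)q_{c_0}(0)/p_{c_0}(0)$, and the weight never exceeds one. The code length of $c_0$ in the window is therefore at most
$$\log(n+1)+O(1)=3\log L+O(1).$$

A burst of cycle $r$ with label $s$ makes at least $L$ visits to $1c_{s-1}$, which was previously unvisited. By (3), that context incurs code length at least $\frac12\log L$. The eight bursts contribute at least $4\log L$.

At each visit, the factors $g_{c_i}$ along the visited part of the chain multiply to $p_e(0)/p_{c_0}(0)$, where $e$ is the context at which the path leaves the chain. The total drop is thus at least the code length of these exit contexts minus that of $c_0$. This is at least $\log L-O(1)$.

*The cost of the target.* Apply Lemma 4 to each $c_i$ over the window, with $\theta=L^{-1/2}$. Since $\sum_i\min(V_i,\lambda)\ge\min(\sum_iV_i,\lambda)$ for nonnegative $V_i$ and $\lambda$, at the target we have
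$$\sum_i\log\frac1{\sigma_{c_i}}\ge\frac14\log L-O(1).$$

The contexts above the chain are the $0^i$ with $i\le j$. Each has had $\Omega(L^2)$ visits per earlier sweep, hence $\Omega(L^3)$ in all, and has seen at most $n/L+1=O(L^2)$ ones. They too have $q(1)=O(1/L)$. By (4), the target receives probability $O(L^{-1/4})$.

Each good $r$ provides at least $L/2-2$ distinct targets, and the expected number of good $r$ is $\Omega(L)$. Hence $\mathbb E\,\mathcal L=\Omega(L^2\log L)$, and $\bar R_n(\mathcal{MR})=\Omega(n^{2/3}\log n)$. ∎
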